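# When does a nearly low-rank kernel matrix certify clusters?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyens, Cartis and Eftekhari cluster incomplete data in $\mathbb R^n$ by minimizing, over the missing entries, the sum of the eigenvalues of a kernel matrix beyond the $r$-th. Data with $r$ tight clusters make this sum small. We ask for the converse, with no assumption on the data. For the Gaussian kernel the converse is weak: the $r$-means cost is controlled by the $r$-th root of the sum, and by no larger power. For the Laplace kernel the sum determines the truncated $r$-median cost within a factor $O(\sqrt{\min(n,\log 2r)})$, and this order is optimal for all $n$ and $r$. We obtain the sharp converse for every Matérn and power exponential kernel, together with an algorithm that returns at most $r$ centres. As consequences, we determine the order of the worst-case gap of the spectral relaxation of kernel $k$-means for these kernels, and we reduce the factor $r+1$ in Nyström approximation with $r$ landmarks to $O(\sqrt{\log 2r})$ for the Laplace kernel.

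**Keywords:** nonlinear matrix recovery, clustering with missing data, radial kernels, spectral relaxation.

## 1 Introduction

Nonlinear matrix recovery estimates a matrix $M\in\mathbb R^{n\times s}$ from linear measurements by searching for a consistent matrix whose kernel matrix is close to low rank. Goyens, Cartis and Eftekhari [1] apply this idea to columns that form $r$ clusters. They solve

$$\min\ f(X,\mathcal W):=\operatorname{trace}\big(P_{\mathcal W^\perp}K(X)\big)\quad\text{subject to}\quad \mathcal A(X)=\mathcal A(M),\ \ \mathcal W\in\mathrm{Grass}(s,r),\tag{1.1}$$

where $K(X)_{ij}=k(\|x_i-x_j\|)$ and $k$ is Gaussian. Minimizing over $\mathcal W$ leaves $f_r(X):=\sum_{i>r}\lambda_i(K(X))$.

**Problem description.** The first assumption of [1] asks that the kernel matrix have low rank on structured data, and only on such data. For clusters, the first half is supported there by the decay of the spectrum. The second half is not quantified. It is the half on which (1.1) depends, since the solver may return any feasible matrix with a small cost. We therefore ask whether a small value of $f_r(X)$ forces the columns of $X$ to lie near $r$ points, and how the answer depends on the kernel.

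**Problem formulation.** We scale the data so that the kernel has unit width. For $\alpha>0$, define

$$\varrho(x,y)=\min(1,\|x-y\|),\qquad \mathcal C_\alpha(X)=\min_{Z\subset\mathbb R^n,\ |Z|\le r}\ \sum_{i=1}^s\varrho(x_i,Z)^\alpha .$$

The values $\alpha=1$ and $\alpha=2$ give the truncated $r$-median and $r$-means costs. Truncation is necessary because $f_r\le s$. We seek the best $\Gamma$ such that $\mathcal C_\alpha(X)\le\Gamma f_r(X)$ for all $s$ and all $X\in\mathbb R^{n\times s}$.

**Related work.** The quantity $f_r$ is the spectral lower bound on the kernel $k$-means cost [2]. Guarantees for spectral clustering usually assume an eigengap or a mixture model [3, 4]. Higher-order Cheeger inequalities [5, 6] are unconditional and also feature a factor $\sqrt{\log r}$. They concern conductance, and to reach that factor they give up a constant fraction of the clusters. We know of no earlier unconditional comparison of the kind proved here.

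In Nyström approximation, $r$ landmarks can always achieve trace error $(r+1)f_r$, and this is optimal for general positive semidefinite matrices [7, 8]. Better factors are known with more landmarks [9] or under assumptions on the spectrum [10]. Bounding the Nyström error by a clustering cost goes back to [11].

Lower bounds on the smallest eigenvalue in terms of the minimal separation are due to Ball [12] and Narcowich and Ward [13]; see [14] for a recent treatment. We need a bound in which each point carries its own separation. Its closest antecedents are the weighted inequality of Montgomery and Vaughan [15] in dimension one and Pitt's local nondeterminism [16], which treats one point at a time in fixed dimension. For the Gaussian kernel, Gassiat and Naulet [17] recently gave a dimension-free bound on the smallest eigenvalue. We use their polynomial method in Section 6.

**Contribution and outline of the paper.** Throughout, let

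$$d=\min(n,\log 2r).$$

Section 2 defines kernels of order $\alpha$. Section 3 rounds any point $(X,\mathcal W)$ to $r$ centres, provided the kernel matrix dominates a certain diagonal matrix. Section 4 proves this domination. Section 5 deduces the main result, $\Gamma\asymp d^{\alpha/2}$, and its consequences. Section 6 treats the Gaussian kernel, and Section 7 returns to missing data.

**Notations.** We assume $1\le r<s$. Eigenvalues are listed in decreasing order, and $\succeq$ is the semidefinite order. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the kernel. For $p\ge2$ distinct points $x_1,\dots,x_p$, the *local separations* are $\rho_i=\min_{j\ne i}\varrho(x_i,x_j)\in(0,1]$.

## 2 Radial kernels

We consider mixtures of Gaussian kernels of different widths,

$$k(u)=\int e^{-tu^2/2}\,d\mu(t),$$

where $\mu$ is a probability measure on $(0,\infty)$. We write $K_t=[e^{-t\|x_i-x_j\|^2/2}]$, so that $K=\int K_t\,d\mu(t)$. The feature map of $k$ is denoted by $\varphi$.

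**A1 (Order $\alpha$).** *For some $\alpha>0$, we have $\mu[b,\infty)\asymp b^{-\alpha/2}$ for $b\ge1$.*

**Case study 2.1 (Matérn kernels).** The Matérn kernel of smoothness $\alpha/2$ arises when $1/t$ has a gamma distribution of shape $\alpha/2$. It has order $\alpha$. The Laplace kernel $e^{-u}$ is the case $\alpha=1$.

**Case study 2.2 (Power exponential kernels).** For $0<\alpha<2$, the kernel $e^{-u^\alpha}$ arises from a positive stable law of index $\alpha/2$. It has order $\alpha$.

The Gaussian kernel corresponds to a point mass at $t=1$ and does not satisfy A1.

Under A1 there is a constant $A\ge2$ such that

$$\mu[b,\infty)\le Ab^{-\alpha/2}\quad(b>0),\qquad \mu[b,Ab]\ge A^{-1}b^{-\alpha/2}\quad(b\ge1).\tag{2.1}$$

For $\ell>\alpha/2$ and $b>0$, it follows that

$$\int\min(1,t/b)^\ell\,d\mu(t)=\int_0^1\mu(bv^{1/\ell},\infty)\,dv\le\frac{A\,b^{-\alpha/2}}{1-\alpha/(2\ell)}.\tag{2.2}$$

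Take $b=u^{-2}$ in (2.1) and in (2.2) with $\ell=1$. Since $k$ is decreasing and nonnegative, we obtain

$$\tfrac12\|\varphi(x)-\varphi(y)\|^2=1-k(\|x-y\|)\asymp\varrho(x,y)^\alpha\qquad\text{if }\alpha<2.\tag{2.3}$$

We also use two standard formulas. If $g$ is a standard Gaussian vector, then

$$K_t=\mathbb E\,\psi\psi^*,\qquad \psi_j=e^{\mathrm i\sqrt t\langle g,x_j\rangle}.\tag{2.4}$$

Expanding $e^{\langle x_i,x_j\rangle}$ in a power series gives, for real $a$,

$$a^\top K_1a=\sum_{l\ge0}\frac{\|T_l\|_F^2}{l!},\qquad T_l=\sum_jw_jx_j^{\otimes l},\qquad w_j=a_je^{-\|x_j\|^2/2}.\tag{2.5}$$

## 3 A rounding algorithm

Fix $(X,\mathcal W)$ and define the residuals

$$\delta_i=(P_{\mathcal W^\perp}KP_{\mathcal W^\perp})_{ii}\ge0.$$

They sum to $f(X,\mathcal W)$. The first lemma says that many well-conditioned columns cannot all have small residuals.

**Lemma 3.1.** *If $K_{SS}\succeq\operatorname{diag}(\theta_i)_{i\in S}$ with $\theta_i>0$, then $\sum_{i\in S}\delta_i/\theta_i\ge|S|-r$.*

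*Proof.* Write $K=\Phi^\top\Phi$ and $\Theta=\operatorname{diag}(\theta_i)$. Column $i$ of $\Phi-\Phi P_{\mathcal W}$ has squared norm $\delta_i$. The matrix $\Phi_S\Theta^{-1/2}$ has $|S|$ singular values that are at least one, whereas $(\Phi P_{\mathcal W})_S\Theta^{-1/2}$ has rank at most $r$. Their squared Frobenius distance is $\sum_{i\in S}\delta_i/\theta_i$. The Eckart–Young theorem gives the claim. ∎

Algorithm 1 adapts the $k$-median rounding of Charikar, Guha, Tardos and Shmoys [18]. Lemma 3.1 takes the place of the constraints of their linear program.

> **Algorithm 1: Rounding a subspace to $r$ centres**
>
> **Given:** $X$, $\mathcal W$, an exponent $\alpha$ and a parameter $\gamma>0$.
>
> 1. Scan the columns by increasing $\delta_i$. If an existing representative $j$ satisfies $\varrho(x_i,x_j)^\alpha\le2\gamma\delta_i$, attach $i$ to $j$. Otherwise make $i$ a representative, attached to itself.
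> 2. Let $p$ be the number of representatives. If $p\le r$, return them.
> 3. For each representative $j$, let $N_j$ count the columns attached to it, and let $\rho_j$ be its local separation among the representatives.
> 4. Join each representative to its nearest other representative, breaking ties by a fixed order on pairs. Properly two-colour the resulting forest.
> 5. Among the $2(p-r)$ representatives with the smallest $N_j\rho_j^\alpha$, delete $p-r$ of one colour. Return all remaining representatives.

**Proposition 3.2.** *Suppose that every set of between $2$ and $2r$ distinct points of $\mathbb R^n$ satisfies*

$$K\succeq\gamma^{-1}\operatorname{diag}(\rho_i^\alpha).\tag{3.1}$$

*Then Algorithm 1 returns a set $Z$ of at most $r$ columns with*

$$\sum_i\varrho(x_i,Z)^\alpha\le2^{\alpha+2}\gamma f(X,\mathcal W).$$

*Proof.* Write $f=f(X,\mathcal W)$. Moving every column to its representative costs at most $2\gamma f$.

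Two representatives $i\neq j$ satisfy $\varrho(x_i,x_j)^\alpha>2\gamma\max(\delta_i,\delta_j)$. Take any $q$ representatives, with $2\le q\le2r$, and compute the local separations within this set. By (3.1) and Lemma 3.1, the numbers $\zeta_j=2\gamma\delta_j/\rho_j^\alpha$ satisfy

$$0\le\zeta_j<1,\qquad\sum_j\zeta_j\ge2(q-r).\tag{3.2}$$

This is impossible for $q=2r$. Hence $p<2r$, and step 5 is well defined.

If $p\le r$ we are done. Otherwise apply (3.2) with $q=p$. It shows that the $2(p-r)$ smallest values of $N_j\rho_j^\alpha$ sum to at most

$$\sum_j\zeta_jN_j\rho_j^\alpha=2\gamma\sum_jN_j\delta_j\le2\gamma f.$$

The last inequality holds because every column attached to $j$ has residual at least $\delta_j$.

The nearest neighbour of a deleted representative has the other colour, so it is kept. Moving the affected columns on to these neighbours therefore costs at most $2\gamma f$. We combine the two moves using the triangle inequality and $(u+v)^\alpha\le2^\alpha(u^\alpha+v^\alpha)$. ∎

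## 4 A diagonal lower bound for kernel matrices

We now establish (3.1). At a narrow width, an isolated point has small kernel values with all other points. This alone is not enough, because those points may be arbitrarily close to one another, and large cancelling coefficients can amplify the small values. We remove the Gaussian tail exactly, by subtracting a radial function. The next lemma bounds the price of radial functions independently of the dimension.

**Lemma 4.1 (Reduction to the line).** *Let $x_1,\dots,x_p\in\mathbb R^n$, $u_j=\|x_j\|$ and $a\in\mathbb R^p$. Then*

$$\sum_{i,j}a_ia_j\,\frac{k(u_i-u_j)+k(u_i+u_j)}2\le p\,a^\top Ka.$$

*Proof.* By scaling and integration in $t$, it suffices to treat $k(u)=e^{-u^2/2}$. In the notation of (2.5), the left side is

$$\sum_{i,j}w_iw_j\cosh(u_iu_j)=\sum_{l\ge0}\frac1{(2l)!}\Big(\sum_jw_ju_j^{2l}\Big)^2.$$

View $T_{2l}$ as the symmetric matrix $\sum_jw_j(x_j^{\otimes l})(x_j^{\otimes l})^\top$. It has rank at most $p$ and trace $\sum_jw_ju_j^{2l}$. The square of this trace is thus at most $p\|T_{2l}\|_F^2$. Summing and using (2.5) proves the lemma. ∎

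**Lemma 4.2 (Bound in terms of the number of points).** *Under A1, any $p\ge2$ distinct points, in any dimension, satisfy*

$$K\succeq c\,(\log p)^{-\alpha/2}\operatorname{diag}(\rho_i^\alpha).$$

*Proof.* Fix $a\in\mathbb R^p$. On the line we have $k(u)=\int\cos(\xi u)S(\xi)\,d\xi$, where

$$S(\xi)=\int(2\pi t)^{-1/2}e^{-\xi^2/(2t)}\,d\mu(t)\ge c\,(1+\xi^2)^{-(1+\alpha)/2}.$$

The lower bound is (2.1) with $b=1+\xi^2$. The left side of Lemma 4.1 equals $\int(\sum_ja_j\cos\xi u_j)^2S(\xi)\,d\xi$.

For an even Schwartz function $h$, put $\|h\|_*^2=\int|\hat h(\xi)|^2(1+\xi^2)^{(1+\alpha)/2}d\xi$. A change of variables gives $\|h(\sqrt t\,\cdot)\|_*^2\le t^{\alpha/2}\|h\|_*^2$ for $t\ge1$. Fourier inversion, the Cauchy–Schwarz inequality and Lemma 4.1, with the origin placed at $x_i$, now yield

$$\Big|\sum_ja_jh(\sqrt t\,\|x_j-x_i\|)\Big|^2\le Cp\,t^{\alpha/2}\|h\|_*^2\;a^\top Ka\qquad(t\ge1).\tag{4.1}$$

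Fix a smooth even function $\chi$ that vanishes on $[-\frac12,\frac12]$ and equals one outside $(-1,1)$. Set $R^2=16\log p$ and $h(u)=e^{-u^2/2}\chi(u/R)$. Each derivative of $h$ vanishes for $|u|<R/2$ and is bounded by a polynomial times $e^{-u^2/2}$, uniformly in $R\ge1$. Therefore

$$\|h\|_*^2\le Ce^{-R^2/8}=Cp^{-2}.$$

Let $b_i=R^2/\rho_i^2\ge1$ and $I_i=[b_i,Ab_i]$. For $t\in I_i$, the difference

$$e^{-t\|x_j-x_i\|^2/2}-h(\sqrt t\,\|x_j-x_i\|)$$

equals one if $j=i$ and zero otherwise. Multiplying by $a_j$, summing and applying (4.1) gives

$$a_i=(K_ta)_i-e_i(t),\qquad e_i(t)^2\le Cp^{-1}t^{\alpha/2}\,a^\top Ka\qquad(t\in I_i).\tag{4.2}$$

For fixed $t$, let $J=\{i:t\in I_i\}$. The off-diagonal entries of $(K_t)_{JJ}$ are at most $e^{-R^2/2}\le1/p$, so this matrix has norm at most $2$. Writing $K_t$ as a Gram matrix shows that

$$\sum_{i\in J}(K_ta)_i^2\le2\,a^\top K_ta.$$

We square the identity in (4.2), integrate over $I_i$ and sum over $i$:

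$$\sum_i\mu(I_i)a_i^2\le4\,a^\top Ka+\frac Cp\sum_i\int_{I_i}t^{\alpha/2}\,d\mu(t)\;a^\top Ka.$$

By (2.1), each integral on the right is at most $A^{1+\alpha/2}$, and $\mu(I_i)\ge A^{-1}R^{-\alpha}\rho_i^\alpha$. The lemma follows. ∎

**Lemma 4.3 (Bound in terms of the dimension).** *Under A1, any $p\ge2$ distinct points of $\mathbb R^n$ satisfy*

$$K\succeq c\,n^{-\alpha/2}\operatorname{diag}(\rho_i^\alpha).$$

*Proof.* See Appendix A. ∎

## 5 Clustering guarantees

### 5.1 The sharp factor

**Theorem 5.1 (A small cost certifies $r$ clusters).** *Let A1 hold. For every $X\in\mathbb R^{n\times s}$ and $\mathcal W\in\mathrm{Grass}(s,r)$, Algorithm 1, with $\gamma$ a suitable constant multiple of $d^{\alpha/2}$, returns a set $Z$ of at most $r$ columns such that*

$$\sum_i\varrho(x_i,Z)^\alpha\le Cd^{\alpha/2}f(X,\mathcal W).$$

*In particular, $\mathcal C_\alpha(X)\le Cd^{\alpha/2}f_r(X)$. If $\alpha<2$, the comparison is two-sided:*

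$$c\,f_r(X)\le\mathcal C_\alpha(X)\le Cd^{\alpha/2}f_r(X).\tag{5.1}$$

*Proof.* Lemmas 4.2 and 4.3 give (3.1) with $\gamma=Cd^{\alpha/2}$, so Proposition 3.2 applies.

For the left inequality in (5.1), replace each $\varphi(x_i)$ by the feature vector of its nearest optimal centre. This approximates the feature matrix by one of rank at most $r$. The squared error is at most $C\,\mathcal C_\alpha(X)$ by (2.3), and at least $f_r(X)$ by the Eckart–Young theorem. ∎

The matching example has more separated points than there are low-degree polynomials. A related count underlies the lower bounds for Gaussian mixtures in [19].

**Theorem 5.2 (Sharpness).** *Let A1 hold. For all $n$ and $r$ there is a matrix $X$ with $n$ rows and at most $4r$ columns such that $\mathcal C_\alpha(X)\ge c\,d^{\alpha/2}f_r(X)>0$.*

*Proof.* Let $\ell=\min(n,1+\lfloor\log_4r\rfloor)$, so that $\ell\ge d/3$. The polynomials of degree less than $\ell$ on $\mathbb R^\ell$ form a space of dimension

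$$H=\binom{2\ell-1}{\ell}\le4^{\ell-1}\le r.$$

By comparison of volumes, a maximal $1$-separated subset of a ball of radius $4$ in $\mathbb R^\ell$ has at least $4^\ell\ge4H$ points. Keep $4H$ of them, take $\lfloor r/H\rfloor$ distant translates of this group, and scale everything by $\eta\in(0,1]$.

The resulting $s\in[2r,4r]$ points are $\eta$-separated. Each centre is at distance less than $\eta/2$ from at most one of them. Hence

$$\mathcal C_\alpha(X)\ge\tfrac s2(\eta/2)^\alpha.\tag{5.2}$$

Consider the vectors that agree, on each group, with some polynomial of degree less than $\ell$. They form a space of dimension at most $r$. Let $\mathcal W\in\mathrm{Grass}(s,r)$ contain it. By (2.4),

$$\operatorname{trace}(P_{\mathcal W^\perp}K_t)=\mathbb E\|P_{\mathcal W^\perp}\psi\|^2.$$

We approximate $\psi$ on each group by its Taylor polynomial about the centre of the ball. This bounds the trace by

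$$s\,\frac{(16\eta^2t)^\ell(2\ell-1)!!}{\ell!^2}\le s\Big(\frac{32e\eta^2t}{\ell}\Big)^\ell.$$

The trace is also at most $s$. If $\ell\ge\alpha$, integrating with (2.2) gives

$$f(X,\mathcal W)\le Cs\,\eta^\alpha\ell^{-\alpha/2}.\tag{5.3}$$

If $\ell<\alpha$, take $\eta=1$; then (5.3) follows from $f\le s$. Comparing (5.2) and (5.3) proves the inequality. Finally, $f_r(X)>0$ by (5.2) and Theorem 5.1. ∎

### 5.2 Three consequences

The kernel $k$-means cost with $r$ clusters, $Q_r(X)$, is the minimum of $f(X,\mathcal W)$ over subspaces spanned by the indicators of a partition. The gap of its spectral relaxation is the supremum of $Q_r(X)/f_r(X)$ over data sets in $\mathbb R^n$ with $f_r(X)>0$.

**Corollary 5.3 (Spectral relaxation).** *For kernels of order $\alpha<2$, the gap is of order $d^{\alpha/2}$. For $r\ge2$, it is infinite for kernels of order $2$ and whenever $\int t\,d\mu<\infty$. The latter case includes all orders $\alpha>2$ and the Gaussian kernel.*

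*Proof.* A block $B$ of a partition contributes

$$\frac1{|B|}\sum_{i,j\in B}(1-K_{ij})=\min_y\sum_{i\in B}\|\varphi(x_i)-y\|^2.$$

This is at least $\min_{j\in B}\sum_{i\in B}(1-K_{ij})$, and at most $\sum_{i\in B}\|\varphi(x_i)-\varphi(z)\|^2$ for any $z$. For $\alpha<2$, (2.3) thus gives $Q_r\asymp\mathcal C_\alpha$, and Theorems 5.1 and 5.2 apply.

For the second claim, take $r+1$ collinear points with spacing $\eta$. Then $Q_r=1-k(\eta)$, and $Q_r/\eta^2\to\frac12\int t\,d\mu$ as $\eta\to0$. The test vector $(1,-2,1,0,\dots,0)$ and (2.4) give

$$f_r\le3\int\min(1,t\eta^2)^2\,d\mu(t).$$

If $\int t\,d\mu<\infty$, this is $o(\eta^2)$ by dominated convergence. If $\alpha=2$, it is $O(\eta^2)$ by (2.2), while $\int t\,d\mu=\infty$. In both cases $Q_r/f_r\to\infty$. ∎

**Corollary 5.4 (Nyström approximation).** *For a kernel of order $\alpha<2$, every data set has a set $S$ of at most $r$ landmarks with*

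$$\operatorname{trace}\big(K-K_{:,S}K_{SS}^{\dagger}K_{S,:}\big)\le Cd^{\alpha/2}\sum_{i>r}\lambda_i(K).$$

*Proof.* Run Algorithm 1 on a leading eigenspace of $K$. The left side is the sum of the squared distances from the $\varphi(x_i)$ to the span of the landmark features. Each is at most $C\varrho(x_i,Z)^\alpha$ by (2.3). Apply Theorem 5.1. ∎

For very wide kernels the truncation disappears, and we obtain a statement about the ordinary $r$-median cost $\operatorname{med}_r(X)=\min_{|Z|\le r}\sum_i\operatorname{dist}(x_i,Z)$.

**Corollary 5.5 (Distance matrices).** *Let $D=[\|x_i-x_j\|]$, and let $\beta_1\ge\dots\ge\beta_{s-1}$ be the eigenvalues of the compression of $-D$ to $\mathbf 1^\perp$. Then*

$$\frac12\sum_{i\ge r}\beta_i\le\operatorname{med}_r(X)\le C\sqrt d\,\sum_{i\ge r}\beta_i,$$

*where $C$ is an absolute constant. The order $\sqrt d$ is optimal.*

*Proof.* The sum is the minimum of $-\operatorname{trace}(P_{\mathcal W^\perp}D)=\operatorname{trace}(P_{\mathcal W}D)$ over the $\mathcal W\in\mathrm{Grass}(s,r)$ that contain $\mathbf 1$. For the indicators of an optimal partition into $r$ nonempty blocks, this trace is $\sum_B|B|^{-1}\sum_{i,j\in B}D_{ij}$. It is at most $2\operatorname{med}_r(X)$ by the triangle inequality.

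For the Laplace kernel and $\mathcal W\ni\mathbf 1$,

$$f(\eta X,\mathcal W)=-\eta\operatorname{trace}(P_{\mathcal W^\perp}D)+O(\eta^2).$$

Also $\mathcal C_1(\eta X)=\eta\operatorname{med}_r(X)$ for small $\eta$. Letting $\eta\to0$ in Theorem 5.1 gives the upper bound. The subspace in the proof of Theorem 5.2 contains $\mathbf 1$ and can be chosen independently of $\eta$. The same limit in (5.2) and (5.3) therefore gives optimality. ∎

## 6 The Gaussian kernel

For the kernel used in [1], the exponent in the converse depends on the number of clusters.

**Theorem 6.1.** *Let $k(u)=e^{-u^2/2}$. For all $X$,*

$$\mathcal C_{2r}(X)\le(r+1)^{r+2}f_r(X)\qquad\text{and}\qquad\frac{\mathcal C_2(X)}s\le8r\Big(\frac{f_r(X)}s\Big)^{1/r}.$$

*The index $2r$ cannot be lowered and the exponent $1/r$ cannot be raised, even for $n=1$ and with constants depending on $r$.*

*Proof.* Take $r+1$ distinct points and place the origin at $x_i$. The polynomial

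$$G(x)=\prod_{j\ne i}\big(1-\langle x,x_j\rangle/\|x_j\|^2\big)=\sum_{l=0}^r\langle G_l,x^{\otimes l}\rangle$$

equals one at $x_i$ and vanishes at the other points. Its coefficient tensors satisfy $\|G_l\|_F\le\binom rl\rho_i^{-l}$. In the notation of (2.5), $a_i=\sum_l\langle G_l,T_l\rangle$. By the Cauchy–Schwarz inequality and $l!\binom rl\le r^l$,

$$a_i^2\le a^\top Ka\sum_ll!\binom rl^2\rho_i^{-2l}\le(r+1)^r\rho_i^{-2r}\,a^\top Ka.$$

Multiplying by $\rho_i^{2r}$ and summing over $i$ gives $K\succeq(r+1)^{-r-1}\operatorname{diag}(\rho_i^{2r})$.

Now run step 1 of Algorithm 1 with an optimal $\mathcal W$, with $\alpha=2r$ and with $2\gamma=(r+1)^{r+2}$. If there were $r+1$ representatives, Lemma 3.1 would give $\sum_j(r+1)^{r+1}\delta_j/\rho_j^{2r}\ge1$. But each of these $r+1$ terms is less than $1/(r+1)$. So there are at most $r$ representatives, which proves the first inequality. The second follows from Hölder's inequality and $(r+1)^{1+2/r}\le8r$.

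For optimality, take the points $0,\eta,\dots,r\eta$ with $\eta\le1$. Testing (2.4) with the $r$-th finite difference gives $f_r\le(2r-1)!!\,\eta^{2r}$. On the other hand, $\mathcal C_\alpha\ge(\eta/2)^\alpha$ for every $\alpha$. Let $\eta\to0$. ∎

## 7 Clustering with missing data

The cost in (1.1) is bounded and hence not coercive. We first check that its minimum is attained.

**Proposition 7.1.** *For every kernel of Section 2 and every linear operator $\mathcal A$, problem (1.1) has a minimizer.*

*Proof.* Take a feasible minimizing sequence for $f_r$. Along a subsequence, each difference $x_i-x_j$ either converges or tends to infinity in norm. This divides the indices into blocks, and the kernel matrices converge to a block diagonal matrix $K_\infty$.

The linear map that sends $X$ to its within-block differences takes the feasible set to an affine subspace, which is closed. Hence some feasible $X^*$ has the limiting differences, and $K(X^*)$ has the same diagonal blocks as $K_\infty$.

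Let $\mathcal W$ be spanned by $r$ leading eigenvectors of $K_\infty$, each supported on one block. Then $P_{\mathcal W^\perp}$ is block diagonal. Therefore $f(X^*,\mathcal W)=\operatorname{trace}(P_{\mathcal W^\perp}K_\infty)$, which is the infimum. ∎

Suppose that column $m_i$ of $M$ is observed on the coordinates $\Omega_i$. The clustering cost of a set of centres on the observed data is

$$\Psi(Z)=\sum_i\min_{z\in Z}\min\big(1,\|(m_i-z)_{\Omega_i}\|\big)^\alpha.$$

**Corollary 7.2.** *Let the kernel have order $\alpha<2$. Let $(X,\mathcal W)$ be feasible for (1.1), with cost at most $\Lambda$ times the minimum. For every $M$ and every pattern of missing entries, Algorithm 1 returns at most $r$ centres with*

$$\Psi(Z)\le C\Lambda\,d^{\alpha/2}\inf_{|Z'|\le r}\Psi(Z').$$

*Proof.* Given $Z'$, fill each column's missing entries with those of its best centre. This produces a feasible $Y$ with $\mathcal C_\alpha(Y)\le\Psi(Z')$. By (5.1),

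$$f(X,\mathcal W)\le\Lambda f_r(Y)\le C\Lambda\Psi(Z').$$

Since $X$ is feasible, $\Psi(Z)\le\sum_i\varrho(x_i,Z)^\alpha$. Theorem 5.1 completes the proof. ∎

## 8 Conclusion

The extent to which the cost in (1.1) measures clustering is governed by the smoothness of the kernel. For order $\alpha<2$, it is equivalent to a clustering cost up to the sharp factor $\min(n,\log2r)^{\alpha/2}$. For smoother Matérn kernels it remains a one-sided certificate with the same sharp factor. For the Gaussian kernel it controls the $r$-means cost only through an $r$-th root.

These results concern the formulation, and do not show that a local method reaches a near-minimizer. Kernels of order $\alpha<2$ are not twice differentiable where two columns coincide, so the convergence theory of [1] does not apply to them directly. Corollary 5.3 shows that, within the class of Section 2, this loss of smoothness is necessary for a bounded relaxation gap. We do not know whether the factor in Corollary 5.4 can be replaced by a constant.

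## A Proof of Lemma 4.3

As in [12, 13], we compare Fourier transforms. We show that the kernel dominates a mixture of compactly supported positive definite functions. Our convention is $\hat F(\xi)=\int F(x)e^{-\mathrm i\langle\xi,x\rangle}dx$.

**A compactly supported approximation.** Let $\ell=\lceil\alpha\rceil$, $\nu=n/2+\ell$ and $B_v(x)=(v-\|x\|^2)_+^\ell/\ell!$. The Bochner–Riesz formula [20, Chapter IV] states that

$$\hat B_v(\xi)=\frac{\pi^{n/2}v^\nu}{\Gamma(\nu+1)}\,j_\nu(\sqrt v\,\|\xi\|),\qquad j_\nu(z)=\Gamma(\nu+1)(2/z)^\nu J_\nu(z).$$

The standard bounds $|j_\nu|\le1$, $|J_\nu|\le1$ and $\Gamma(\nu+1)\le\nu^\nu$ give $|j_\nu(z)|\le\min(1,2\nu/z)^\nu$.

Let $R^2=C_0n$, where the constant $C_0\ge(1+2\ell)^2$ is fixed below. We split

$$G(x):=e^{-\|x\|^2}=\int_0^\infty B_v(x)e^{-v}\,dv=F(x)+E(x),$$

where $F$ is the integral over $v\le R^2$. Then $F$ vanishes for $\|x\|\ge R$, and $0\le E\le1$. Put

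$$\varepsilon=\int_{R^2}^\infty\frac{v^\nu e^{-v}}{\Gamma(\nu+1)}\,dv\le2^{\nu+1}e^{-R^2/2}.$$

We choose $C_0$, depending only on $A$ and $\alpha$, so that for all $n\ge1$,

$$2^{n/2}\varepsilon\le\tfrac14,\qquad3A^2(eA)^{n/2}\varepsilon^2\le1.\tag{A.1}$$

The function $\phi=(2/\pi)^{n/2}F*F$ is positive definite and vanishes for $\|x\|\ge2R$. Since $\|G\|_2^2=(\pi/2)^{n/2}$ and

$$\|E\|_2^2\le\|E\|_1=\pi^{n/2}\varepsilon\le\tfrac14\|G\|_2^2,$$

we have $\phi(0)=\|F\|_2^2/\|G\|_2^2\ge\frac14$.

Because $4\nu^2/R^2\le n$, the Bessel bound gives $\hat E(\xi)^2\le\pi^n\varepsilon^2\min(1,n/\|\xi\|^2)^\nu$. Using $\hat F^2\le2\hat G^2+2\hat E^2$, we find

$$0\le\hat\phi(\xi)\le2(2\pi)^{n/2}\Big[e^{-\|\xi\|^2/2}+\varepsilon^2\min(1,n/\|\xi\|^2)^\nu\Big].\tag{A.2}$$

**Comparison with the kernel.** Fix $\xi\ne0$ and set $b=\|\xi\|^2/n$. The Fourier transform of $k(\|\cdot\|)$ is the integrable function $(2\pi)^{n/2}\Sigma$, where

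$$\Sigma=\int t^{-n/2}e^{-nb/(2t)}\,d\mu(t).$$

We claim that

$$\int_{[1,\infty)}t^{-n/2}\min(1,t/b)^\nu\,d\mu(t)\le3A^2(eA)^{n/2}\,\Sigma.\tag{A.3}$$

The range $t\ge b$ contributes at most $e^{n/2}\Sigma$. The range $1\le t<b$ is present only if $b>1$. There the integrand is $b^{-n/2}(t/b)^\ell$, so this range contributes at most $2Ab^{-(n+\alpha)/2}$ by (2.2). Restricting the integral defining $\Sigma$ to $[b,Ab]$ and using (2.1) gives

$$\Sigma\ge A^{-1}(eA)^{-n/2}b^{-(n+\alpha)/2}.$$

Together these bounds prove (A.3).

Let $\phi_t=\phi(\sqrt t\,\cdot)$. Equations (A.1)–(A.3) imply $\int_{[1,\infty)}\hat\phi_t(\xi)\,d\mu(t)\le4(2\pi)^{n/2}\Sigma$. Integrating against $|\sum_ja_je^{\mathrm i\langle\xi,x_j\rangle}|^2$ yields

$$4K\succeq\int_{[1,\infty)}\big[\phi_t(x_i-x_j)\big]_{i,j}\,d\mu(t).$$

**The diagonal bound.** Let $b_i=4R^2/\rho_i^2\ge1$. When $t\ge b_i$, row and column $i$ of the positive semidefinite matrix $[\phi_t(x_i-x_j)]$ vanish off the diagonal. This matrix therefore dominates $\frac14\operatorname{diag}(\mathbf 1_{t\ge b_i})$. By (2.1),

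$$16K\succeq\operatorname{diag}\big(\mu[b_i,\infty)\big)\succeq A^{-1}(4C_0n)^{-\alpha/2}\operatorname{diag}(\rho_i^\alpha).\qquad∎$$
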